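\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,10in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mar}{mar}

\title{On the exact explanation of ReLU networks for modular addition via rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the weights of the optimal two-layer ReLU networks for addition modulo a prime $p$, under cross-entropy loss and ordinary weight decay. Such a description was previously available for quadratic activations. Using Pollard's theorem from additive combinatorics, we reduce the problem to a one-dimensional eigenvalue problem and solve it. We show that (1) every nonzero neuron of every sufficiently wide minimizer is built from one explicit clipped sinusoid, laid out along an arithmetic progression, and all frequencies carry equal weight; (2) gradient descent from Gaussian initialization finds these neurons at large width; and (3) when only $p^{1+\varepsilon}$ random entries of the addition table are seen, every minimizer has vanishing test error and asymptotically the same neurons, already at polylogarithmic width. The exponent $1$ is optimal. The principal components of the optimal networks can be completely degenerate, so that orthogonal descrambling misses this structure, whereas descrambling by permutations recovers it exactly.
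\end{abstract}

\section{Introduction}

One way to explain a trained neural network is to name the mathematical operation that its weights carry out. \emph{Descrambling} \cite{amey} looks for this operation by changing the basis of a layer until its signal is as smooth as possible. Sule, Spencer and Czaja \cite{sule} proved that the best orthogonal change of basis is given by the principal components of the preactivations. Their account of what training puts into these components is confined to linear networks with aligned data and initialization. They point to nonlinear interpretations, and to other groups and losses, as the next step.

This paper takes that step for one of the examples that motivate their work, the Fourier structure found in networks trained to add modulo a prime \cite{nanda}. For the two-layer ReLU network we derive the explanation from the training objective.

\subsection{ReLU networks for modular addition}

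Let $p\ge5$ be prime. A \emph{neuron} is a triple $\theta=(u,v,w)$ of real functions on $\Z_p$, and $|\theta|$ is its Euclidean norm in $\R^{3p}$. A network $\Theta=(\theta_1,\dots,\theta_m)$ has squared norm $|\Theta|^2=\sum_i|\theta_i|^2$ and logits
\begin{equation}
f_\Theta(a,b,c)=\sum_{i=1}^m w_i(c)\,\bigl(u_i(a)+v_i(b)\bigr)_+ .
\end{equation}
This is the bias-free network $W_2\,\mathrm{ReLU}(W_1x)$, where $x$ concatenates the one-hot codes of $a$ and $b$. The training objective is cross-entropy with weight decay:
\begin{equation}
J(\Theta)=\E_{a,b}\,\ell_\Theta(a,b)+\frac\lambda2|\Theta|^2,\qquad
\ell_\Theta(a,b)=\log\sum_c e^{f_\Theta(a,b,c)}-f_\Theta(a,b,a+b).
\end{equation}
We write $J_S$ when the average is over a sample $S$ of pairs instead of the whole table. The normalized margin is
\[
\mar(\Theta)=|\Theta|^{-2}\min_{c\ne a+b}\bigl[f_\Theta(a,b,a+b)-f_\Theta(a,b,c)\bigr].
\]

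Experiments on this task show that each neuron selects one frequency, that the input phases add up to the output phase, and that part of the table suffices to predict the rest \cite{power,nanda,gromov,morwani}. The last effect is the end point of \emph{grokking}.

Most of the theory replaces the ReLU by $t\mapsto t^2$, which the Fourier transform diagonalizes. For that activation, Morwani et al.\ \cite{morwani} proved that the maximum-margin neurons for an $L_{2,3}$ norm are sinusoids, and \cite{kunin,he,he2} analyze the training dynamics. Mohamadi et al.\ \cite{mohamadi} proved that quadratic classifiers with large $\ell_\infty$-normalized margin generalize from $\widetilde O(p^{5/3})$ pairs, while permutation-equivariant kernel methods need a constant fraction of the table. Tian \cite{tian} showed that $O(p\log p)$ pairs preserve the local maxima of a single-neuron energy. Nearly linear sample bounds are known when the activation is itself a sine \cite{huang}.

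For the ReLU, hand-built networks with sinusoidal or square-wave weights are known to solve the task \cite{swaroop,wang}, and aspects of training are studied in \cite{he,wang,kumar}. Swaroop \cite{swaroop} observed that trained input weights look like square waves, and Memana \cite{memana} showed that an individual trained neuron can fail to select a frequency. We know of no earlier characterization of the optimal ReLU weights, and of no earlier nearly linear sample bound for them.

\subsection{Aims and overview of results}

We ask which weights are optimal, whether training finds them, and how much data is needed to force them.
\smallskip

\noindent{\bf 1.} At width $m\ge p^3$, every minimizer of $J$ and every maximizer of the margin consists of the explicit \emph{wave neurons} \eqref{eq:wave}, and each frequency carries the same share of the squared norm (Theorems \ref{thm:ineq} and \ref{thm:min}). The maximum margin is $\kappa_p/(2\sqrt2\,(p-1))$, where
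\[
\lim_{p\to\infty}\kappa_p^{-1}=\sqrt6+\arctan\sqrt{3/2}.
\]
In the same limit, about $73\%$ of the input weights of a neuron sit at two extreme values, which accounts for their resemblance to square waves.

\noindent{\bf 2.} On the full table, gradient descent with a small constant step, started from Gaussian weights at large width, comes arbitrarily close to the optimal objective and margin. It puts almost all of the norm on wave neurons (Theorem \ref{thm:gd}). No convergence is assumed.

\noindent{\bf 3.} Suppose that only $p^{1+\varepsilon}$ random pairs are seen, that $m\gg\log^2p$, and that $\lambda$ is any fixed fraction of the value at which the optimal network vanishes. Then every minimizer of $J_S$ has vanishing test error and is asymptotically made of wave neurons (Theorem \ref{thm:sample}).

\section{Results}

Put $h=(p-1)/2$, and let $|c|\in\{0,\dots,h\}$ be the distance from $c$ to $0$ in $\Z_p$. For functions on $\Z_p$, the symbols $\E$ and $\Var$ refer to the uniform measure, $\|u\|^2=\E u^2$, and $\widehat u(\xi)=\E_a u(a)e^{-2\pi i a\xi/p}$. An \emph{arc} is a set of consecutive residues, possibly empty or all of $\Z_p$.

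The shape of the neurons comes from the following problem. Let $\mu_p$ have mass $2/p$ at each point $s_i=(2i-1)/p$, $1\le i\le h$, and let $\mu_\infty$ be Lebesgue measure on $[0,1)$. Let $\mathcal C_p$ be the cone of nonnegative nonincreasing functions in $L^2(\mu_p)$, and set
\begin{equation}\label{eq:kappa}
(Kx)(s)=\int\bigl(\min(s,t)-st\bigr)x(t)\,d\mu_p(t),\qquad
\kappa_p^2=\max_{x\in\mathcal C_p,\ \|x\|=1}\langle x,Kx\rangle .
\end{equation}
For finite $p$ we write $x_i=x(s_i)$. We also identify $x$ with the step function equal to $x_i$ on $[(2i-2)/p,2i/p)$ and to $0$ on $[1-1/p,1)$. A uniform $d\in\Z_p$ satisfies $|d|\ge i$ with probability $1-s_i$, so
\begin{equation}\label{eq:H}
\langle x,Kx\rangle=\Var H_x,\qquad\text{where}\quad H_x(d)=\frac2p\sum_{i\le|d|}x_i .
\end{equation}

\begin{lemma}[The clipped sinusoid]\label{lem:profile}
For each prime $p\ge5$ and for $p=\infty$, problem \eqref{eq:kappa} has a unique maximizer $x^{(p)}$. Moreover $\kappa_p^2>1/12$ and $0<x^{(p)}\le3$, and the following hold.
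\begin{enumerate}
\item[(i)] For finite $p$ there is $i_0\ge1$ such that $x^{(p)}_i$ is constant for $i\le i_0$ and proportional to $\sin(\omega(h+1-i))$ for $i>i_0$, where $\sin(\omega/2)=1/(p\kappa_p)$.
\item[(ii)] Let $\chi=\arctan\sqrt{3/2}$ and $\Omega=\sqrt6+\chi$. Then $\kappa_\infty=1/\Omega$, and $x^{(\infty)}(s)$ is proportional to $\sin(\min\{\Omega(1-s),\chi\})$. It is constant on $[0,s_*]$, where $s_*=\sqrt6/\Omega=0.734\ldots$
\item[(iii)] As $p\to\infty$ we have $\kappa_p\to\kappa_\infty$. Every sequence $x\in\mathcal C_p$ with $\|x\|\le1$ and $\langle x,Kx\rangle=\kappa_p^2-o(1)$ converges to $x^{(\infty)}$ in $L^2[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
A maximizer $x$ exists because $K$ is compact and the cone is weakly closed. The constant function has value $(p+1)(p^2+3)/(12p^3)$ by \eqref{eq:H}, and value $1/12$ if $p=\infty$.

Write $\kappa=\kappa_p$ and $y=Kx$. Maximality gives $\langle y-\kappa^2x,z\rangle\le0$ for all $z\in\mathcal C_p$, with equality at $z=x$. Thus $\kappa^2x$ is the projection of $y$ onto $\mathcal C_p$. As $y\ge0$, this says
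\begin{equation}\label{eq:EL}
\kappa^2x=\Pi y,
\end{equation}
where $\Pi$ is the projection onto nonincreasing functions. Recall that $\Pi y$ is the derivative of the least concave majorant of the primitive of $y$, and that $\Pi$ preserves order and commutes with adding constants \cite{rwd}. Since $y\le1/4$, we get $x\le3$. The function $y$ is concave and vanishes at $0$ and $1$, so its primitive is first convex and then concave. Hence $\Pi y$ equals the mean of $y$ on an initial segment and equals $y$ afterwards.

Let $p$ be finite. All entries of $K$ are positive, so $x>0$ by \eqref{eq:EL}. Given another maximizer, take the multiple $x'$ of it that satisfies $x'\ge x$ with equality in some coordinate. If $x'\ne x$, then $Kx'\ge Kx+c$ for some $c>0$, and \eqref{eq:EL} gives $x'>x$ everywhere. This contradiction proves uniqueness. Beyond the initial segment,
\[
y_{i+1}-2y_i+y_{i-1}=-(2/p)^2x_i=-4\sin^2(\omega/2)\,y_i,\qquad y_{h+1}=y(1)=0,
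\]
which gives (i).

Let $p=\infty$. Then $y\in C^1$ and $-y''=x$. The initial segment is $[0,s_*]$ for some $0<s_*<1$ at which $y(s_*)$ equals the mean of $y$ on $[0,s_*]$. On this segment $x$ is a constant $\tau$ and $y=\tau(As-s^2/2)$. Both $y(s_*)$ and the mean equal $\kappa^2\tau$, so $A=2s_*/3$ and $\kappa^2=s_*^2/6$. On $[s_*,1]$ we have $-\kappa^2y''=y$. Thus $x$ is a multiple of $\sin((1-s)/\kappa)$ there, and monotonicity forces $\chi':=(1-s_*)/\kappa\le\pi/2$. Continuity of $y'/y$ at $s_*$ gives $\tan\chi'=3\kappa/s_*=\sqrt{3/2}$. Therefore $1/\kappa=s_*/\kappa+\chi'=\Omega<\sqrt{12}$. This proves (ii) and uniqueness.

Finally, passing to step functions is an isometry of $\mathcal C_p$ into $\mathcal C_\infty$. It changes $\langle x,Kx\rangle$ by $O(\|x\|^2/p)$, because the kernel is Lipschitz. Every element of $\mathcal C_\infty$ is a limit of such step functions, so $\kappa_p\to\kappa_\infty$. A weak limit point of a sequence as in (iii) has norm at most $1$ and value $\kappa_\infty^2$. It is therefore $x^{(\infty)}$. Since this has norm $1$, the convergence is strong.
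\end{proof}

From now on $\kappa=\kappa_p$ and $H=H_{x^{(p)}}$. A \emph{wave} is a function $U$ on $\Z_p$ whose $p$ values are $0,\pm x^{(p)}_1,\dots,\pm x^{(p)}_h$ and whose level sets $\{U>t\}$ are all arcs. Thus $U$ rises once and falls once around the circle. A \emph{wave neuron} with frequency $k\ne0$, shift $s\in\Z_p$ and amplitude $\alpha\ge0$ is given by
\begin{equation}\label{eq:wave}
u(a)=\alpha U(ka),\qquad v(b)=-u(s-b),\qquad
w(c)=\frac{\sqrt2\,\alpha}{\kappa}\bigl(H(k(c-s))-\E H\bigr).
\end{equation}
Let $\cW$ be the closed cone of wave neurons. We measure the distance of a network from this form by
\[
I(\Theta)=|\Theta|^{-2}\sum_i\dist(\theta_i,\cW)^2\in[0,1].
\]

\begin{remark}
A wave neuron has activation $(u(a)-u(s-b))_+$. It is silent when $a+b=s$. When it fires, it votes for the classes $c$ for which $k(c-s)$ is far from $0$. Apart from $k$, $s$, $\alpha$ and a translation of $U$, the only freedom lies in how the values of $U$ are divided between its rising and falling sides.
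\end{remark}

\subsection{The optimal neuron: a rearrangement inequality}

For $u:\Z_p\to\R$ with level sets $A_t=\{u>t\}$, define
\[
\rho_u(c)=\E_a\bigl(u(a)-u(a-c)\bigr)_+=\tfrac12\,\E_a|u(a)-u(a-c)|,\qquad Q(u)=\Var\rho_u .
\]
Then $p\rho_u(c)=\int|A_t\setminus(A_t+c)|\,dt$. For $\xi\ne0$ it follows that
\begin{equation}\label{eq:q}
-\widehat{\rho_u}(\xi)=q_u(\xi):=\int|\widehat{\one_{A_t}}(\xi)|^2dt,\qquad\text{and so}\qquad Q(u)=\sum_{\xi\ne0}q_u(\xi)^2 .
\end{equation}
We use two classical results.
\smallskip

\noindent\emph{Pollard's theorem} \cite{pollard}. Let $A,B\subset\Z_p$, and let $n(c)$ count the representations $c=a+b$ with $a\in A$, $b\in B$. Then $\sum_c\min(t,n(c))\ge t\min(p,|A|+|B|-t)$ for all integers $1\le t\le\min(|A|,|B|)$.
\smallskip

\noindent\emph{Freiman's theorem} \cite[Theorem 2.11]{nathanson}. If $B\subset\Z_p$, $|B|\le p/35$ and $|B+B|\le2.4|B|-3$, then $B$ lies in an arithmetic progression with at most $|B+B|-|B|+1$ terms.
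\smallskip

The use of Pollard's theorem as a rearrangement principle on $\Z_p$ goes back to Lev \cite{lev}. We write $\rho^\uparrow$ for the list of values of $\rho$ in increasing order.

\begin{lemma}\label{lem:rearr}
Let $u$ have values $u_1\ge\dots\ge u_p$, and put $x_i=(u_i-u_{p+1-i})/2$ for $i\le h$. Then
\begin{equation}\label{eq:rearr}
Q(u)+\|\rho_u^\uparrow-H_x^\uparrow\|^2\le\langle x,Kx\rangle\le\kappa^2\|x\|^2\le\kappa^2\Var u .
\end{equation}
If all level sets of $u$ are arcs, then $\rho_u=H_x$.
\end{lemma}

\begin{proof}
An arc $A$ of size $j$ has $|A\setminus(A+c)|=\min(j,p-j,|c|)$. So if the level sets are arcs,
\[
p\rho_u(c)=\sum_{j=1}^{p-1}(u_j-u_{j+1})\min(j,p-j,|c|)=\sum_{i\le|c|}(u_i-u_{p+1-i})=pH_x(c).
\]

For any set $A$ of size $j$ let $n_A(c)=|A\cap(A+c)|$, and let $n_j(c)=j-\min(j,p-j,|c|)$ be the same function for an arc. The set $\{n_j\ge i\}$ has $\min(p,2j-2i+1)$ elements for $1\le i\le j$. Summing over $i\le t$ gives $\sum_c\min(t,n_j(c))=t\min(p,2j-t)$. Pollard's theorem for $A$ and $-A$, together with $\sum n_A=\sum n_j=j^2$, yields
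\[
\sum_c(n_A(c)-t)_+\le\sum_c(n_j(c)-t)_+ .
\]
This holds for all integers $t$, and by linear interpolation for all real $t$.

The sum of the $N$ largest values of a function $n$ is $\min_t[Nt+\sum(n-t)_+]$. This sum is therefore no larger for $n_A$ than for $n_j$. For every $j$, the $N$ largest values of $n_j$ are taken at the same $N$ residues, those nearest to $0$. Integrating over the level sets of $u$, we find that the partial sums $D_N$ of $\rho_u^\uparrow-H_x^\uparrow$ are nonnegative and that $D_p=0$. Summation by parts gives
\[
\sum_N\rho_u^\uparrow(N)\bigl(H_x^\uparrow(N)-\rho_u^\uparrow(N)\bigr)=\sum_{N<p}D_N\bigl(\rho_u^\uparrow(N+1)-\rho_u^\uparrow(N)\bigr)\ge0 .
\]
Hence $\|H_x\|^2\ge\|\rho_u\|^2+\|\rho_u^\uparrow-H_x^\uparrow\|^2$. Since $H_x$ and $\rho_u$ have the same mean, \eqref{eq:H} gives the first inequality in \eqref{eq:rearr}. The second holds because $x\in\mathcal C_p$. For the third, $\|x\|$ is the norm of the odd part of the list $(u_j-\E u)_j$ under the reflection $j\mapsto p+1-j$.
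\end{proof}

In particular, every wave has $\E U=0$, $\|U\|=1$, $\rho_U=H$ and $Q(U)=\kappa^2$. We write $q=q_U=-\widehat H$, which does not depend on the wave.

\begin{lemma}[Frequency and phase]\label{lem:fourier}
We have $2q(1)^2>\frac34\kappa^2$. In a nonzero wave neuron of frequency $k$, the Fourier modes $\pm k$ carry more than $3/4$ of $\|w\|^2$ and more than $1/2$ of each of $\|u\|^2$ and $\|v\|^2$. For large $p$ these shares exceed $0.95$ and $0.84$. Moreover, $\arg\widehat w(k)=\arg\widehat u(k)+\arg\widehat v(k)$ modulo $2\pi$.
\end{lemma}

\begin{proof}
The share for $w$ is $\sigma=2q(1)^2/\kappa^2$. By \eqref{eq:H} we have $\|H(\cdot+1)-H\|^2=4/p^2$, so Parseval's identity gives $\sum_{\xi\ne0}p^2\sin^2(\pi\xi/p)\,q(\xi)^2=1$. Hence
\[
\sigma p^2\sin^2(\pi/p)+(1-\sigma)p^2\sin^2(2\pi/p)\le\kappa^{-2}<12 .
\]
For $p\ge5$ the two coefficients exceed $8.6$ and $22.6$, so $\sigma>3/4$. Also $\liminf_p\sigma\ge(4\pi^2-\Omega^2)/(3\pi^2)>0.957$.

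Let $U_1\ge\dots\ge U_p$ be the values of $U$. Write $U=U_p+\sum_{j<p}(U_j-U_{j+1})\one_{A_j}$ with nested arcs $A_j$ of size $j$. The centers of consecutive arcs differ by $1/2$. So all the arguments of $\widehat{\one_{A_j}}(1)$ lie within $|\pi/2-\pi j/p|$ of one fixed angle, the midpoint of those for $j=h$ and $j=h+1$. Since $|\widehat{\one_{A_j}}(1)|=\sin(\pi j/p)/(p\sin(\pi/p))$,
\[
|\widehat U(1)|\ge\sum_j(U_j-U_{j+1})\frac{\sin^2(\pi j/p)}{p\sin(\pi/p)}=p\sin(\pi/p)\,q(1).
\]
The share for $u$ and $v$ is thus at least $p^2\sin^2(\pi/p)\,\sigma\kappa^2$. This exceeds $1/2$ for all $p$, and $0.84$ for large $p$. Finally, by \eqref{eq:wave}, both $\widehat u(k)\widehat v(k)$ and $\widehat w(k)$ are negative multiples of $e^{-2\pi iks/p}$.
\end{proof}

The average amount by which a neuron raises the correct logit above the mean logit is
\begin{equation}
\Phi(\theta)=\E_{a,b}\bigl[(w(a+b)-\E w)\,(u(a)+v(b))_+\bigr].
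\end{equation}

\begin{theorem}[Sharp inequality and stability]\label{thm:ineq}
Let $\gamma=\kappa_p/(2\sqrt2\,p)$. Every neuron satisfies $\Phi(\theta)\le\gamma|\theta|^2$, with equality if and only if $\theta\in\cW$. If a sequence of neurons with $p\to\infty$ satisfies $\Phi(\theta)/(\gamma|\theta|^2)\to1$, then $\dist(\theta,\cW)/|\theta|\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the inequality.} Put $\tilde v(b)=-v(-b)$ and $g(c)=\E_a(u(a)-\tilde v(a-c))_+$, so that $\Phi=\E[w(g-\E g)]$. Let $A_t$ and $B_t$ be the level sets of $u$ and $\tilde v$. The identity $(y-z)_+=\int\one_{y>t}(1-\one_{z>t})\,dt$ gives
\begin{equation}\label{eq:ghat}
\widehat g(\xi)=-\int\widehat{\one_{A_t}}(\xi)\,\overline{\widehat{\one_{B_t}}(\xi)}\,dt,\qquad |\widehat g(\xi)|^2\le q_u(\xi)q_{\tilde v}(\xi)\qquad(\xi\ne0).
\end{equation}
By the Cauchy--Schwarz inequality and Lemma \ref{lem:rearr},
\begin{equation}\label{eq:chain}
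\Var g\le\sum_{\xi\ne0}q_u(\xi)q_{\tilde v}(\xi)\le\sqrt{Q(u)Q(\tilde v)}\le\kappa^2\sqrt{\Var u\,\Var v}\le\kappa^2\,\frac{\|u\|^2+\|v\|^2}2 .
\end{equation}
Hence $\Phi\le\|w\|\sqrt{\Var g}\le\frac{\kappa}{2\sqrt2}(\|u\|^2+\|v\|^2+\|w\|^2)=\gamma|\theta|^2$. A wave neuron has $g(c)=\alpha H(k(c-s))$ and $\Phi=\sqrt2\kappa\alpha^2=\gamma|\theta|^2$.

We now treat equality and asymptotic equality together. In the first case every $o(1)$ below is zero. Scale so that $\|u\|^2+\|v\|^2=2$. The inequalities above show that $u$ and $v$ have mean $o(1)$ and variance $1+o(1)$, that $Q(u)$, $Q(\tilde v)$ and $\Var g$ are $\kappa^2+o(1)$, and that
\begin{equation}\label{eq:w}
\|w-\sqrt2\,(g-\E g)/\kappa\|=o(1).
\end{equation}
The functions $\rho_u$, $\rho_{\tilde v}$ and $g$ are Lipschitz in $(u,v)$, uniformly in $p$. So these relations survive changes of $u$ and $v$ by $o(1)$ in norm. By \eqref{eq:rearr} and Lemma \ref{lem:profile}, the sorted values of $u$ have even part $o(1)$ and odd part within $o(1)$ of $x^{(p)}$. We may therefore assume that $u$, and likewise $\tilde v$, takes exactly the values of a wave. Then $|u|\le3$ and $\|\rho_u^\uparrow-H^\uparrow\|=o(1)$.

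\emph{Step 2: the order of the values, exact case.} Here $\rho_u^\uparrow=H^\uparrow$, so some $d\ne0$ has $p\rho_u(d)=pH(1)=\max u-\min u$. Every proper nonempty set $A$ has $|A\setminus(A+d)|\ge1$, with equality only for progressions of difference $d$. Hence all level sets of $u$ are such progressions, and $u(a)=U(d^{-1}a)$ for a wave $U$.

\emph{Step 3: the order of the values, asymptotic case.} The function $\rho_u$ is even and subadditive. As in Tao's inverse theorem for Kneser's inequality \cite{tao}, we study its balls $\mathcal B_t=\{\rho_u\le\tau t\}$, where $\tau=x^{(\infty)}(0)$. By Lemma \ref{lem:profile}, the distribution of $\rho_u$ converges to that of $\int_0^{Y}x^{(\infty)}$ with $Y$ uniform on $[0,1]$. Thus $|\mathcal B_t|=(t+o(1))p$ for each fixed $t\in(0,s_*)$.

Fix $t<1/40$. Since $\mathcal B_t+\mathcal B_t\subset\mathcal B_{2t}$, Freiman's theorem puts $\mathcal B_t$ in a progression of length $L=(t+o(1))p$. Dilate $u$ so that this progression is an arc, and let $D=2|\mathcal B_t|-L-1=(t+o(1))p$. For $0\le d\le D$, the sets $\mathcal B_t$ and $\mathcal B_t+d$ lie in an arc of fewer than $2|\mathcal B_t|$ points. They intersect, so $\rho_u(d)\le2\tau t$. The moving average $\bar u(a)=D^{-1}\sum_{0\le d<D}u(a+d)$ therefore satisfies
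\[
\E|\bar u-u|\le4\tau t,\qquad \sum_a|\bar u(a+1)-\bar u(a)|=\frac{2p\rho_u(D)}D\le4\tau+o(1).
\]

By a diagonal argument, the same holds when $t\to0$ slowly enough with $p$. A fixed proportion of the values of $u$ lie within $o(1)$ of $\tau$, and likewise of $-\tau$. So $\max\bar u-\min\bar u\ge2\tau-o(1)$. Consequently, along each of the two arcs from a minimum point of $\bar u$ to a maximum point, its total decrease is $o(1)$. Replace $\bar u$ on both arcs by its running maximum. The result $u'$ has arcs as level sets, and $\E|u'-u|=o(1)$.

Let $U$ be a wave whose values are ordered in the same way as those of $u'$. Sorting is a contraction in $L^1$, so $\E|U-u'|\le\E|u-u'|$. Both $u$ and $U$ are bounded by $3$, and hence $\|u-U\|=o(1)$.

\emph{Step 4: the relation between $u$, $v$ and $w$.} We may now assume that $u(a)=U(ka)$ and $\tilde v(a)=U'(k'a)$ for waves $U,U'$. By \eqref{eq:chain}, $\sum_{\xi\ne0}(q(\xi/k)-q(\xi/k'))^2=o(1)$. If $k'\ne\pm k$, Lemma \ref{lem:fourier} bounds the term $\xi=k$ below by $\kappa^2(\sqrt3-1)^2/8$. So $k'=\pm k$. After reflecting $U'$ if necessary and dilating the neuron, we have $k=k'=1$.

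Now $A_t$ and $B_t$ are arcs of the same size, so $A_t=B_t+d_t$ for some $d_t\in\Z_p$. By \eqref{eq:ghat} and \eqref{eq:chain},
\[
\Bigl|\int|\widehat{\one_{A_t}}(1)|^2e^{-2\pi id_t/p}dt\Bigr|=|\widehat g(1)|=q(1)-o(1).
\]
In the exact case, comparison with \eqref{eq:q} forces $d_t$ to take a single value $s$ on all nontrivial level sets. In the asymptotic case it gives $s\in\Z_p$ with
\[
\int_{-3}^3|\widehat{\one_{A_t}}(1)|^2\Bigl(1-\cos\frac{2\pi(d_t-s)}p\Bigr)dt=o(1).
\]
We have $|A_t\triangle(B_t+s)|=2\min(|A_t|,p-|A_t|,|d_t-s|)$. So the integrand is at least an absolute constant times $(|A_t\triangle(B_t+s)|/p)^4$. It follows that $\E|u-\tilde v(\cdot-s)|=o(1)$, and by boundedness $\|v+u(s-\cdot)\|=o(1)$. Then $\|g-H(\cdot-s)\|=o(1)$, and \eqref{eq:w} gives the last formula in \eqref{eq:wave}.
\end{proof}

\subsection{Optimal networks}

Put $\lambda_p=2\gamma=\kappa_p/(\sqrt2\,p)$ and $Y(a,b,c)=\one_{c=a+b}-1/p$.

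\begin{theorem}[All minimizers]\label{thm:min}
Let $m\ge p^3$.
\begin{enumerate}
\item[(i)] Let $\lambda=r\lambda_p$ with $0<r\le1$. Then $\Theta$ minimizes $J$ if and only if all its neurons lie in $\cW$ and $f_\Theta=\beta Y$, where $\beta=\log(1+p(1-r)/r)$. For $\lambda\ge\lambda_p$ the only minimizer is $0$.
\item[(ii)] The maximum of $\mar(\Theta)$ is $\kappa_p/(2\sqrt2\,(p-1))$. It is attained if and only if all neurons lie in $\cW$ and $f_\Theta$ is a positive multiple of $Y$.
\item[(iii)] In each of these networks, the neurons of frequency $\pm k$ have total squared norm $|\Theta|^2/h$, for every $k\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The passage from networks to single neurons follows the duality method of \cite{wei,morwani}. Let $\Gamma$ be the group of maps $(a,b,c)\mapsto(ka+s,kb+t,kc+s+t)$ with $k\ne0$. It has $p^2(p-1)$ elements and two orbits, $\{c=a+b\}$ and its complement. It acts on neurons by permuting coordinates, and it preserves $\Phi$, the norm and $\cW$.

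Call the network formed by the $\Gamma$-images of one wave neuron an \emph{orbit network}. Its logits are $\Gamma$-invariant and sum to zero over $c$, so they equal $\beta Y$ for some $\beta$. For any network of wave neurons with such logits,
\begin{equation}\label{eq:beta}
\beta(1-1/p)=\sum_i\Phi(\theta_i)=\gamma|\Theta|^2 .
\end{equation}
By scaling, every $\beta\ge0$ occurs.

Let $P_\Theta(a,b)$ be the softmax of the logits. Let $P_*(a,b)$ be the probability vector $(1-r)\one_{c=a+b}+r/p$, and let $J_*$ be its entropy. Expanding the Kullback--Leibler divergence gives
\[
\ell_\Theta(a,b)=J_*+\mathrm{KL}(P_*\|P_\Theta)-r\bigl[f_\Theta(a,b,a+b)-\E_cf_\Theta(a,b,c)\bigr].
\]
Since $\lambda/2=r\gamma$, we obtain, at every width,
\begin{equation}\label{eq:identity}
J(\Theta)-J_*=\E_{a,b}\,\mathrm{KL}(P_*\|P_\Theta)+r\sum_i\bigl(\gamma|\theta_i|^2-\Phi(\theta_i)\bigr).
\end{equation}
Both terms are nonnegative, and both vanish for the orbit network with the stated $\beta$. So the minimizers are exactly the networks for which both vanish. By Theorem \ref{thm:ineq} their neurons lie in $\cW$. Their logits then sum to zero and are determined by $P_\Theta=P_*$. At $r=1$, \eqref{eq:beta} forces $\Theta=0$, and $0$ remains the only minimizer for larger $\lambda$. This proves (i).

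For (ii), bound the minimum in the definition of the margin by the average over all triples with $c\ne a+b$. That average is $\frac p{p-1}\sum_i\Phi(\theta_i)\le\frac{p}{p-1}\gamma|\Theta|^2$. Equality holds throughout exactly when all neurons lie in $\cW$ and all the logit gaps are equal, as they are in an orbit network.

For (iii), the function $F(d)=\E_{a,b}f_\Theta(a,b,a+b+d)$ has $\widehat F(\xi)=\beta/p$ for all $\xi\ne0$. A wave neuron contributes $\widehat w(\xi)\overline{\widehat g(\xi)}=\sqrt2\alpha^2q(\xi/k)^2/\kappa$ to this coefficient. So if $N_k$ is the total squared norm at frequency $\pm k$, then $\sum_{k=1}^hq(\xi/k)^2N_k$ does not depend on $\xi\in\{1,\dots,h\}$. The matrix $(q(\xi/k)^2)$ has all row sums equal to $\kappa^2/2$. By Lemma \ref{lem:fourier} it is strictly diagonally dominant, hence invertible. Therefore $N_k$ is constant.
\end{proof}

\subsection{Wave neurons under gradient descent}

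Draw the neurons of $\Theta_0$ independently from $\mathcal N(0,\sigma_0^2m^{-1}\mathrm{Id}_{3p})$, with $\sigma_0>0$ fixed. Let $\Theta_{t+1}=\Theta_t-\eta\nabla J(\Theta_t)$, where the derivative of the ReLU at $0$ is taken to be $0$.

\begin{theorem}[Training]\label{thm:gd}
Fix $p$, $0\le\lambda<\lambda_p$ and $\varepsilon>0$. For every sufficiently small $\eta>0$ there is $t_0$ such that, for each $t\ge t_0$, with probability tending to $1$ as $m\to\infty$,
\[
I(\Theta_t)\le\varepsilon,\qquad \mar(\Theta_t)\ge\frac{(1-\varepsilon)\kappa_p}{2\sqrt2\,(p-1)},\qquad J(\Theta_t)\le\inf J+\varepsilon .
\]
\end{theorem}

Wide networks inherit the symmetries of their data \cite{hajjar}, and in homogeneous networks the best-aligned neurons outgrow the others \cite{chizat}. Here the symmetry is strong enough to make every neuron ascend the fixed function $\Phi$ at all times. The next lemma handles the kinks of $\Phi$ by the method of \cite{davis}. Put $\varphi(y)=\Phi(y)/|y|^2\in[-\gamma,\gamma]$. Constants in this subsection may depend on $p$.

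\begin{lemma}\label{lem:trap}
For every sufficiently small $\delta>0$ there is $\bar\eta>0$ with the following property. If $y_{t+1}=y_t+\eta_t\nabla\Phi(y_t)$ with $0<\eta_t\le\bar\eta$, and $\varphi(y_0)\ge\gamma-\delta$, then $\varphi(y_t)\ge\gamma-2\delta$ for all $t$.
\end{lemma}

\begin{proof}
For $\sigma\in[0,1]^{p\times p}$, let $\Phi_\sigma$ be the quadratic form obtained from $\Phi$ by replacing $(u(a)+v(b))_+$ with $\sigma_{ab}(u(a)+v(b))$. Call $\sigma$ compatible with $y=(u,v,w)$ if $\sigma_{ab}=1$ where $u(a)+v(b)>0$ and $\sigma_{ab}=0$ where $u(a)+v(b)<0$. Let $G(y)$ be the set of gradients $\nabla\Phi_\sigma(y)$ for compatible $\sigma$. The map $G$ has compact convex values, a closed graph and linear growth. Every $z\in G(y)$ satisfies $\langle z,y\rangle=2\Phi(y)$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. So along any solution of $\dot y\in G(y)$ we have, almost everywhere,
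\[
\frac{d}{dt}\Phi(y)=|\dot y|^2,\qquad \frac d{dt}\varphi(y)=\frac{|\dot y-2\varphi(y)y|^2}{|y|^2}.
\]
Suppose that $2\varphi(y)y\in G(y)$. Let $V$ be the subspace cut out by those equations $u(a)+v(b)=0$ that hold at $y$. All compatible forms $\Phi_\sigma$ agree on $V$, and $\varphi(y)$ is an eigenvalue of their common restriction. There are finitely many sign patterns, so only finitely many values $\varphi(y)$ arise in this way. For small $\delta$, none lies in $[\gamma-\delta,\gamma)$. By compactness, $\frac d{dt}\varphi\ge c>0$ while $\gamma-\delta\le\varphi\le\gamma-\delta/2$. A solution starting in $\{\varphi\ge\gamma-\delta\}$ thus stays there, and it has $\varphi\ge\gamma-\delta/2$ from time $T=\delta/c$ on.

Euler polygons that start on the unit sphere and have mesh tending to zero converge along subsequences, uniformly on $[0,T+1]$, to solutions of the inclusion \cite{aubin}. By linear growth, these solutions stay away from $0$. So if $\bar\eta$ is small, the iterates satisfy $\varphi\ge\gamma-2\delta$ until the sum of the steps first exceeds $T$, and at that moment $\varphi\ge\gamma-\delta$. By homogeneity we can rescale and repeat.
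\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
\emph{The wide limit.} Put $z_i=\sqrt m\,\theta_i$, so that $f_\Theta=m^{-1}\sum_if_{z_i}$. Each $z_i$ is updated by
\[
z\mapsto(1-\eta\lambda)z+\eta\nabla_z\,\E_{a,b}\sum_cR(a,b,c)f_z(a,b,c),\qquad R=\one_{c=a+b}-\mathrm{softmax}(f_\Theta).
\]
Define a random neuron $Z_t$ by the same recursion, with $Z_0\sim\mathcal N(0,\sigma_0^2\mathrm{Id})$ and with $\E f_{Z_t}$ in place of $f_\Theta$. For small $\eta$, the update is linear and invertible on each region cut out by the hyperplanes $u(a)+v(b)=0$. So $Z_t$ has a density, and it almost surely avoids these hyperplanes.

Couple each $z_i$ with the copy $Z_{i,t}$ of $Z_t$ that has the same initial value. Both are bounded by $C^t|Z_{i,0}|$. Suppose that $\E|z_{i,t}-Z_{i,t}|^2\to0$ as $m\to\infty$; this quantity does not depend on $i$. By the law of large numbers, the empirical averages of $f_z$, $|z|^2$ and $\dist(z,\cW)^2$ then converge in probability to their expectations under $Z_t$. The update is continuous in $(z,R)$ off the hyperplanes, so dominated convergence gives the supposition at time $t+1$. By induction it holds for all $t$. It therefore suffices to prove the three bounds for the limit, with $\varepsilon/2$ in place of $\varepsilon$.

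\emph{Symmetry.} Suppose that the law of $Z_t$ is $\Gamma$-invariant. Then $\E f_{Z_t}$ equals $\beta_tY$ plus a constant, where $\beta_t=\frac p{p-1}\E\Phi(Z_t)$. Hence $R=r_tY$ with $r_t=p/(e^{\beta_t}+p-1)\in(0,5/4)$, and
\[
Z_{t+1}=(1-\eta\lambda)Z_t+\eta r_t\nabla\Phi(Z_t).
\]
This map commutes with $\Gamma$, so the invariance persists. The vector $y_t=(1-\eta\lambda)^{-t}Z_t$ obeys the recursion of Lemma \ref{lem:trap} with the deterministic steps $\eta_t=\eta r_t/(1-\eta\lambda)\le3\eta$. Moreover,
\begin{equation}\label{eq:growth}
|y_{t+1}|^2=|y_t|^2\bigl(1+4\eta_t\varphi(y_t)+O(\eta_t^2)\bigr).
\end{equation}
The sums $S_t=\sum_{j<t}\eta_j$ tend to infinity. Otherwise \eqref{eq:growth} would bound $\beta_t$, so $r_t$ would be bounded below, a contradiction.

\emph{Selection.} Take $\delta$ small, and then $\eta$ so small that Lemma \ref{lem:trap} applies with both $\delta$ and $4\delta$. The event $\varphi(y_0)\ge\gamma-\delta$ has positive probability, and on it
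\[
|y_t|^2\ge|y_0|^2e^{4(\gamma-2\delta-C\eta)S_t}.
\]
If $\varphi(y_t)<\gamma-8\delta$, then $\varphi(y_j)<\gamma-4\delta$ for all $j\le t$, and so
\[
|y_t|^2\le|y_0|^2e^{4(\gamma-4\delta+C\eta)S_t}.
\]
Take $C\eta<\delta/2$. Then the share of $N_t=\E|Z_t|^2$ carried by $\{\varphi(Z_t)<\gamma-8\delta\}$ tends to zero. For large $t$ we get
\begin{equation}\label{eq:ratio}
\gamma-9\delta\le\E\Phi(Z_t)/N_t\le\gamma .
\end{equation}
This gives the bound on the limiting margin $\beta_t/N_t$. By Theorem \ref{thm:ineq} and compactness, $\dist(z,\cW)/|z|$ is uniformly small on $\{\varphi\ge\gamma-8\delta\}$ when $\delta$ is small. This gives the bound on $I$.

\emph{The objective.} The limiting objective is $\log(1+(p-1)e^{-\beta_t})+\lambda N_t/2$. If $\lambda=0$, then $N_t\to\infty$ and $\beta_t\to\infty$, so it tends to $0$. Otherwise let $r=\lambda/\lambda_p$, and let $N_*$ be the squared norm of the minimizers in Theorem \ref{thm:min}. By \eqref{eq:growth} and \eqref{eq:ratio}, for large $t$,
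\[
\log N_{t+1}-\log N_t=4\gamma\eta\,\bigl(r_t-r+O(\delta+\eta)\bigr).
\]
Here $r_t$ is a strictly decreasing function of $\beta_t$, and it equals $r$ when $\beta_t=\frac p{p-1}\gamma N_*$. Fix $\varepsilon'>0$ and take $\delta,\eta$ small. By \eqref{eq:ratio}, the increment is at most $-c\eta$ when $N_t\ge(1+\varepsilon')N_*$, and at least $c\eta$ when $N_t\le(1-\varepsilon')N_*$, for some $c>0$. It is always $O(\eta)$. So eventually $|N_t/N_*-1|\le2\varepsilon'$. For small $\varepsilon'$ and $\delta$, the objective is then within $\varepsilon/2$ of $J_*$.
\end{proof}

\begin{remark}
Theorem \ref{thm:gd} does not say that every neuron becomes a wave; compare \cite{memana}. Those that do not come close to one lose their share of the norm.
\end{remark}

\subsection{Learning from a nearly linear number of samples}

Let $S$ consist of $n$ independent uniform pairs. The \emph{test error} of $\Theta$ is the fraction of all pairs $(a,b)$ at which $a+b$ is not the unique class with the largest logit.

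\begin{theorem}[Sample complexity]\label{thm:sample}
Fix $\varepsilon,r\in(0,1)$. Let $p\to\infty$ with $\lambda=r\lambda_p$, $n\ge p^{1+\varepsilon}$ and $m/\log^2p\to\infty$. With probability tending to $1$, all global minimizers $\Theta$ of $J_S$ satisfy, uniformly,
\[
\text{test error}\le C\Bigl(p^{-\varepsilon/6}+\frac{\log^2p}m\Bigr),\qquad I(\Theta)=o(1).
\]
The constant $C$ depends only on $r$ and $\varepsilon$.
\end{theorem}

\begin{remark}
The exponent $1$ cannot be lowered. If $n=o(p)$, most inputs $a$ and $b$ never occur in $S$. Weight decay sets their weights to zero, and the test error tends to $1$.
\end{remark}

A bound on $|\Theta|$ alone allows the norm to concentrate on one class, whose logit could then win on most unseen pairs. We first show that minimizers spread their norm evenly.

A \emph{token} is one of the $3p$ coordinates of a neuron: a first input $a$, a second input $b$, or a class $c$. The pair $(a,b)$ contains the three tokens $a$, $b$ and $a+b$. The \emph{size} $\nu$ of a token is the Euclidean norm of its $m$ weights, for example $\nu(a)^2=\sum_iu_i(a)^2$. Thus
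\begin{equation}\label{eq:token}
\sum\nu^2=|\Theta|^2,\qquad |f_\Theta(a,b,c)|\le\nu(c)\bigl(\nu(a)+\nu(b)\bigr).
\end{equation}

\begin{lemma}[No heavy tokens]\label{lem:tokens}
In the setting of Theorem \ref{thm:sample}, with probability tending to $1$, every token of every minimizer of $J_S$ has size at most $C\sqrt{\log p}$, where $C=C(r,\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\zeta=p^{-\varepsilon/3}$. By Chernoff's bound, with probability tending to $1$, each token lies in at most $2n/p$ samples. Any two of $a,b,a+b$ are independent and uniform; let $E$ be the $p\times p$ matrix of their empirical joint frequencies. Then $pE-p^{-1}\one\one^\top$ is a sum of $n$ independent centered matrices of norm at most $2p/n$, with variance parameter at most $p/n$. By the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}, its operator norm exceeds $\zeta$ with probability at most $2p\,e^{-\zeta^2n/(4p)}\to0$. We may thus assume that, for all sets of tokens $T,T'$, the fraction of samples containing a token of $T$ and a different token of $T'$ is at most
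\begin{equation}\label{eq:mix}
6|T||T'|/p^2+6\zeta\sqrt{|T||T'|}/p .
\end{equation}

Let $\Theta$ be a minimizer. Lemma \ref{lem:profile} gives $\lambda p/2>r/10$, so $J_S(\Theta)\le J_S(0)=\log p$ implies $|\Theta|^2\le10p\log p/r$. Centering $w_i$ leaves the loss unchanged and lowers the norm, so $\E w_i=0$ for all $i$. By Jensen's inequality, $\sum_ce^{f_\Theta(a,b,c)}\ge p$ for every pair.

Let $T(M)$ be the set of tokens of size greater than $M$. Put $\alpha=r/320$, $T=T(M)$ and $T'=T(\alpha M)$, and suppose that $T$ is nonempty. Set all weights of the tokens in $T$ to zero. The penalty drops by at least $\lambda M^2|T|/2$. The loss changes as follows.
\begin{itemize}
\item On a sample with no token in $T$, the activations and the correct logit are unchanged, and at most $|T|$ logits are reset to $0$. The loss rises by at most $\log(1+|T|/p)\le|T|/p$.
\item The other samples form a fraction at most $2|T|/p$. Their old loss is nonnegative. By \eqref{eq:token}, their new loss is at most $\log p+4\alpha M^2$ if they contain no token of $T'\setminus T$, and at most $\log p+4M^2$ in any case.
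\end{itemize}
The objective cannot decrease. Using \eqref{eq:mix} and multiplying by $p/(M^2|T|)$, we get
\[
\frac r{10}\le\frac{1+2\log p}{M^2}+8\alpha+\frac{24|T'|}p+24\zeta\sqrt{\frac{|T'|}{|T|}} .
\]
Since $|T'|\le|\Theta|^2/(\alpha M)^2$, each of the first three terms is at most $r/40$ once $M\ge M_0=C(r)\sqrt{\log p}$. For such $M$ and large $p$,
\[
|T(M)|\le(960\zeta/r)^2\,|T(\alpha M)|\le p^{-\varepsilon/2}\,|T(\alpha M)| .
\]
This also holds if $T(M)$ is empty. Iterating $j=\lceil4/\varepsilon\rceil$ times gives $|T(\alpha^{-j}M_0)|\le3p\cdot p^{-2}<1$.
\end{proof}

The next lemma adapts Maurey's sampling argument \cite{pisier}. It samples indicator functions of boxes instead of neurons.

\begin{lemma}[Covering]\label{lem:cover}
Let $M\ge1$ and $0<\delta\le1$. The logit functions of all networks, of any width, whose tokens have size at most $M$ have a $\delta$-cover in the supremum norm on $\Z_p^3$ with at most $\exp(CpM^6\delta^{-3}\log^2p)$ elements. The constant $C$ is absolute.
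\end{lemma}

\begin{proof}
We have $w=w_+-w_-$ and $(u+v)_+=u_++v_+-\min(u_+,v_-)-\min(u_-,v_+)$. So the output of a neuron is a sum of eight terms
\[
\pm\int_0^\infty\!\!\int_0^\infty\one_{A_t}(a)\one_{B_t}(b)\one_{C_s}(c)\,ds\,dt .
\]
Here $C_s=\{\pm w>s\}$, the set $A_t$ is $\{\pm u>t\}$ or $\Z_p$, and $B_t$ is $\{\pm v>t\}$ or $\Z_p$. At least one of $A_t,B_t$ is a level set. Define the \emph{length} of the box $A_t\times B_t\times C_s$ as the total cardinality of those of its sides that are level sets.

Put $L=24M^2/\delta$. Discard the empty boxes, and the regions $s>Lt$ and $t>Ls$. A box that contains $(a,b,c)$ has $s<|w(c)|$ and $t<\max(|u(a)|,|v(b)|)$. So each term changes by at most $(w(c)^2+u(a)^2+v(b)^2)/(2L)$ at this triple. In total, each logit changes by at most $12M^2/L=\delta/2$.

What remains is an integral $f_1$ of signed indicators of boxes against a measure $\pi$. The boxes containing a given triple have mass at most
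\[
8\sum_i|w_i(c)|\max(|u_i(a)|,|v_i(b)|)\le12M^2 .
\]
On the retained region, $\iint|C_s|\,ds\,dt\le L\int s|C_s|\,ds\le\frac L2\sum_cw(c)^2$, and similarly for the other level sets. Hence the $\pi$-integral of the length is at most $4L|\Theta|^2\le12LpM^2$. In particular, $\pi$ is finite.

Put $\tau=\delta^2/(1000M^2\log p)$. Take a Poisson process of signed boxes with intensity $\pi/\tau$, and let $f_2$ be $\tau$ times the sum of their signed indicators. At each triple, $\E e^{z(f_2-f_1)}\le e^{12M^2\tau z^2}$ for $|z|\le1/\tau$. Choosing $z=\pm\delta/(48M^2\tau)$ gives
\[
\mathbb P\bigl(|f_2-f_1|>\delta/2\bigr)\le2e^{-\delta^2/(192M^2\tau)}\le2p^{-5}.
\]
By a union bound and Markov's inequality, some outcome has $\|f_2-f_1\|_\infty\le\delta/2$ and total length at most $24LpM^2/\tau$. This $f_2$ is determined by a word of length $O(LpM^2/\tau)$ in an alphabet of $p+O(1)$ letters, which lists the sign, type and sides of each box. Counting such words gives the bound.
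\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Apply Lemma \ref{lem:cover} with $\delta=p^{-\varepsilon/5}$ and the bound $M=C\sqrt{\log p}$ of Lemma \ref{lem:tokens}. The loss is $2$-Lipschitz in the supremum norm of the logits. By \eqref{eq:token}, it is $O(\log p)$ on this class of networks and within distance $\delta$ of it. Hoeffding's inequality and a union bound over the cover show that, with probability tending to $1$,
\begin{equation}\label{eq:unif}
|J-J_S|\le4\delta+C\log p\,\sqrt{\frac{pM^6\log^2p}{\delta^3n}}\le p^{-\varepsilon/6}
\end{equation}
on the whole class. By Lemma \ref{lem:tokens}, this includes all minimizers of $J_S$.

Next we bound $\min J_S$. Let $\beta=O(\log p)$ be as in Theorem \ref{thm:min}, and let $N_*=\beta(1-1/p)/\gamma=O(p\log p)$. Form a network from $m$ independent uniform $\Gamma$-images of a wave neuron of squared norm $N_*/m$. Its squared norm is $N_*$, and its logits are $\beta Y+X$ with $\E X=0$. Since $|U|\le3$ and $0\le H\le1$, each neuron contributes $O(\log p/m)$ to each logit. Hoeffding's lemma gives $\E e^{X(a,b,c)}\le\exp(C\log^2p/m)$. At any pair, the loss exceeds that of $\beta Y$ by
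\[
\log\sum_cP_*(c)\,e^{X(a,b,c)}-X(a,b,a+b).
\]
By Jensen's inequality, this has expectation at most $C\log^2p/m$. The loss of $\beta Y$ equals $J_*-\lambda N_*/2$ at every pair. Hence $\min J_S\le J_*+C\log^2p/m$ for every sample $S$. With \eqref{eq:unif}, every minimizer satisfies
\[
J(\Theta)-J_*\le\Delta:=p^{-\varepsilon/6}+C\log^2p/m .
\]

Both conclusions now follow from \eqref{eq:identity}. At a misclassified pair, some wrong class is at least as likely under $P_\Theta$ as the correct one. Then $\|P_*-P_\Theta\|_1\ge1-r$, and Pinsker's inequality gives $\mathrm{KL}(P_*\|P_\Theta)\ge(1-r)^2/2$. So the test error is at most $2\Delta/(1-r)^2$.

Jensen's inequality also gives $J(\Theta)\ge\log p-\sum_i\Phi(\theta_i)$, while $J_*\le\log2+r\log p$. Hence $\gamma|\Theta|^2\ge1$ for large $p$. By \eqref{eq:identity}, summing over the nonzero neurons,
\[
\sum_i\frac{|\theta_i|^2}{|\Theta|^2}\Bigl(1-\frac{\Phi(\theta_i)}{\gamma|\theta_i|^2}\Bigr)\le\frac\Delta r .
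\]
The neurons for which the bracket exceeds $\sqrt\Delta$ carry a share at most $\sqrt\Delta/r$ of the squared norm. By Theorem \ref{thm:ineq}, the others satisfy $\dist(\theta_i,\cW)=o(|\theta_i|)$ uniformly. Thus $I(\Theta)=o(1)$.
\end{proof}

\subsection{Descrambling the optimal network}

Let $F$ be the matrix of preactivations of a layer over all inputs, and let $D$ be a differentiation matrix. The smoothness descrambler of \cite{amey} is an orthogonal matrix $P$ that minimizes $\|DPF\|_F^2$. By \cite{sule}, such a matrix is read off from the eigenvectors of $FF^\top$. Since the true explanation of our networks is now known, the method can be tested against it.

\begin{proposition}
For every nonzero network in Theorem \ref{thm:min}, the matrix $FF^\top$ of the second layer is a multiple of the projection $\mathrm{Id}-p^{-1}\one\one^\top$. For an orbit network, the matrix $FF^\top$ of the first layer is a multiple of a projection of rank $2p-2$. On the other hand, for every nonzero wave neuron of frequency $k$, the total variation of $a\mapsto u(da)$ is minimized over $d\in\Z_p^\times$ exactly at $d=\pm k^{-1}$.
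\end{proposition}

\begin{proof}
The first claim follows from $f_\Theta=\beta Y$. In an orbit network, the matrices $\sum_iu_iu_i^\top$ and $\sum_iv_iv_i^\top$ are invariant under all affine maps of $\Z_p$, annihilate $\one$, and have equal traces. So they are the same multiple of $\mathrm{Id}-p^{-1}\one\one^\top$. The matrix $\sum_iu_iv_i^\top$ is invariant under independent translations of its indices and has zero sum, so it vanishes. Thus $W_1$ has $2p-2$ equal nonzero singular values. Since all $u_i$ and $v_i$ have mean zero, $FF^\top=pW_1W_1^\top$. Finally, the total variation equals $2p\rho_u(d)=2p\alpha H(kd)$, and $H(c)$ is strictly increasing in $|c|$.
\end{proof}

So for an orbit network, every orthonormal basis of the range of $F$ is a basis of principal components, and smoothness descrambling has no reason to prefer the Fourier basis. Replacing the orthogonal group by the $p-1$ dilations of the input alphabet, applied to one neuron at a time with total variation as the loss, returns the wave $U$ up to scale and reflection.

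\section{Conclusion}

For modular addition, the weights of an optimal ReLU network can be derived from its training objective. The level sets of each neuron are forced to be arithmetic progressions, and this produces the dominant frequency, the phase relation and the nearly square shape seen in experiments. The same neurons are selected by gradient descent at large width, and by weight decay on a vanishing fraction of the table.

The results have limits. Theorem \ref{thm:gd} uses the full table and gives no rate in width or time. Theorem \ref{thm:sample} concerns global minimizers at a fixed ratio $\lambda/\lambda_p$. We have not shown that gradient descent reaches them from a sample, so the delay before generalization in grokking is not explained here. Composite moduli and deeper networks also remain open.

\end{document}
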